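# On the Distillable Entanglement Needed for Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study visible compression of flat states of rank $m/k$ in dimension $m$, when the two parties share an arbitrary mixed state. The states are drawn from the Haar measure, or from a sufficiently large random ensemble of the form introduced by Jain, Radhakrishnan, and Sen.

Suppose the sender transmits $c$ classical bits and outperforms the trivial protocol by a constant. We show that one copy of the shared state can then be converted, by local operations and classical communication, into a state of constant fidelity with a maximally entangled state of dimension $\Omega(m/c)$. For fixed $k$ this dimension is optimal. It is attained by states from which nothing can be distilled with messages from the sender alone. These results confirm a quantitative form of a conjecture of Bab Hadiashar and Nayak, and answer a question of Kundu and Lalonde.

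The method has two further consequences. For large random ensembles, the asymptotic compression rate with shared randomness is $(1-1/k)\log m\pm O(\log\log m)$ qubits, although the Holevo information is $\log k$. Also, undistillable states of any dimension reduce the one-way classical communication for the Partial Matching function by at most a constant factor, whereas EPR pairs reduce it exponentially.

## 1 Introduction

### 1.1 Visible compression

In visible compression, Alice is given the label $x$ of a state $\rho_x$ from a known ensemble, and wants Bob to end up with an approximation to it. We consider *flat* states
$$\rho_x=P_x/r,\qquad r=m/k,$$
where $P_x$ is a projection of rank $r$ on $\mathbb C^m$, and $k\ge2$ divides $m$. In the *Haar ensemble* the projection is uniformly random. In the ensembles of Jain, Radhakrishnan, and Sen [1], which we call *JRS ensembles*, the $n$ projections come from $n/k$ orthonormal bases, each cut into $k$ equal blocks.

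With a shared maximally entangled state, $\log k+O(1)$ bits suffice to compress flat states with constant error [3]. This saving underlies a recent exponential separation between one-way communication with and without entanglement [4]. It also requires a lot of entanglement. Bab Hadiashar and Nayak [2] proved that for suitable JRS ensembles, the message length plus the logarithm of the Schmidt rank of the shared state is at least $\log m-O(1)$.

Schmidt rank says little about the quality of entanglement, and they conjectured that similar bounds hold for other measures. Kundu and Lalonde [3] settled the case of *pure* shared states. For the Haar ensemble and $o(m)$ classical bits, they showed that the smooth min-entropy of entanglement is at least $\log m-O(1)$. Their argument extends to entanglement of formation. They left open whether a *mixed* state that enables compression must be distillable at all [3, Section 1.3.1].

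### 1.2 Distillable entanglement and compression

We allow interactive protocols. In a *$(c,q)$-protocol*, Alice sends $c$ classical bits in total, at most $q$ qubits are exchanged, and Bob's classical messages are free. If Bob's output is $\tilde\rho_x$, the *score* of the protocol is
$$s=\mathbb E_x\operatorname{Tr}(P_x\tilde\rho_x).$$
Average error $\epsilon$ in trace norm implies $s\ge1-\epsilon/2$, and Bob achieves $s=1/k$ on his own. Define
$$f(s)=\Big(\sqrt{s(1-1/k)}-\sqrt{(1-s)/k}\Big)^2\quad\text{for }s\ge1/k,$$
and $f(s)=0$ otherwise. Thus $f$ is positive for every non-trivial score, and $f(1)=1-1/k$.

For finite ensembles we need a moment condition called *$\ell$-regularity* (Definition 2.5). A random JRS ensemble of size $O(k\ell m^{2\ell}\log m)$ satisfies it with high probability. In particular, random ensembles of the size used in [2] are 1-regular. We write $\Phi_d$ for the maximally entangled state of Schmidt rank $d$, and $E_{\rm D}$ for two-way distillable entanglement.

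**Theorem 1.1.** *Let $\ell\ge1$ be an integer. Suppose a $(c,q)$-protocol with shared state $\omega$ has score $s$ on the Haar ensemble or on an $\ell$-regular ensemble. Let*
$$L=\log m-\log\ell-\frac{c+2q}{\ell}.$$

1. *Let $\delta\in(0,1)$, and let $d$ be a positive integer with $\log d\le L-10\log(6/\delta)-5$. One copy of $\omega\otimes\Phi_{2^q}$ can be converted by local operations and classical communication (LOCC) into a state $\xi$ with $\operatorname{Tr}(\Phi_d\,\xi)\ge f(s)-\delta$.*
2. *If $L\ge2$, then $E_{\rm D}(\omega\otimes\Phi_{2^q})\ge f(s)L-O(\log L)$. The same bound holds for $E(\omega)+q$, where $E$ is squashed entanglement, relative entropy of entanglement, entanglement of formation, or logarithmic negativity.*
3. *If $q=0$ and $E_{\rm D}(\omega)=0$, then $s\le 1/k+32\cdot2^{-L/2}$.*

For the Haar ensemble and $c\ge1$ classical bits, the choice $\ell=c$ gives $L=\log(m/c)-1$. The loss of $\log c$ does not occur for pure states. For mixed states it is necessary.

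**Theorem 1.2.** *For all $m,t\ge2$ there is a state $\omega_t$ with the following properties.*

1. *For every $\epsilon\in(0,1)$, every ensemble of flat states of rank $m/k$ can be compressed with average error $\epsilon$, using one copy of $\omega_t$ and one message of $\lceil t\log k+2\log(2/\epsilon)\rceil$ bits.*
2. *The relative entropy of entanglement of $\omega_t$, and hence $E_{\rm D}(\omega_t)$, is at most $\log(1+m/t)$. Any state $\xi$ obtained from $\omega_t$ by LOCC has $\operatorname{Tr}(\Phi_d\,\xi)\le(1+m/t)/d$.*
3. *No entanglement can be distilled from copies of $\omega_t$ with communication only from Alice to Bob.*

For fixed $k$ and $\epsilon$, the dimension $\Omega(m/c)$ in Theorem 1.1 is therefore optimal. Moreover, distillation can require a message in the direction opposite to that of compression.

### 1.3 Implications and related work

Theorem 1.1 has a direct sum version for the squashed entanglement $E_{\rm sq}$.

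**Theorem 1.3.** *Let $m\ge4$ and $b=c+2q+2$. Suppose Alice receives $N$ independent labels from an $\ell$-regular ensemble with $\ell\ge b\log^6m$. If an $(Nc,Nq)$-protocol with shared state $\omega$ has score $s$ on average over the $N$ outputs, then*
$$\frac1N E_{\rm sq}(\omega)+q\ \ge\ f(s)\log\frac mb-O(\log\log m).$$
*If $\ell\ge3\log^7m$, the optimal rate of visible compression with shared randomness, no shared entanglement, and vanishing error is*
$$(1-1/k)\log m\pm O(\log\log m)$$
*qubits per state. This holds for block error and for per-letter error.*

Winter [5] conjectured that shared randomness always suffices to achieve the Holevo information. Polloreno [6] disproved this by characterizing the ensembles for which there is a positive gap. Theorem 1.3 determines the rate of large random JRS ensembles to leading order, and shows that the gap can be almost $\log m$.

The questions in [2] were motivated by communication complexity, and our method applies there too. In the Partial Matching problem [7], Alice has $z\in\{\pm1\}^n$. Bob has a set $\mathcal M$ of $n/128$ disjoint pairs from $[n]$, and $w\in\{\pm1\}^{\mathcal M}$. Writing $z_{\mathcal M}=(z_iz_j)_{\{i,j\}\in\mathcal M}$, they are promised that $w=\pm z_{\mathcal M}$, and Bob must output the sign. The one-way cost is $\Theta(\sqrt n)$ bits with shared randomness. It is $O(\log n)$ bits with EPR pairs, by teleporting the message in [7].

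**Theorem 1.4.** *Suppose a one-way protocol with shared state $\omega$ and $c\ge1$ classical bits solves Partial Matching with error $1/3$. Let $\nu$ be any state with $E_{\rm D}(\nu)=0$.*

1. *If $\omega\le\lambda\nu$, then $c=\Omega(\sqrt{n/\lambda})$. In particular, $c=\Omega(\sqrt n)$ when $\omega$ is undistillable.*
2. *If $c\le n^{0.49}$, then the relative entropy $\mathrm S(\omega\|\nu)$ is $\Omega(\log n)$.*

Undistillable states can violate Bell inequalities [8] and help in other communication tasks [9, 10], so they cannot in general be replaced by shared randomness. Kundu and Lalonde [11] proved a lower bound for a relation when the parties share EPR pairs under certain kinds of noise. Theorem 1.4 concerns a partial Boolean function, and covers all undistillable states.

Our main tool is an operator version of the level-one inequality of Fourier analysis [12]. The matrix hypercontractive inequality [13] bounds the trace norms of Fourier coefficients. We instead need to split the coefficients into a row and a column of small operator norm. This form of splitting comes from the non-commutative Khintchine inequality [14]. We also borrow the pairing argument of Buchholz [15], the flattenings of Haagerup and Pisier [16], and a comparison of Haar and Gaussian matrices in the manner of Marcus and Pisier [17]. For a trusted 2-design measurement and no communication, Berta, Coles, and Wehner [18] related guessing probability to recoverable entanglement fidelity. That result is a precursor of Theorem 1.1.

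**Organization.** Section 2 contains background and the model. Section 3 proves the four theorems. Two auxiliary propositions are proved in the appendix.

## 2 Preliminaries

### 2.1 Mathematical notation and background

All Hilbert spaces are finite dimensional, logarithms are to base 2, and implicit constants are universal. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm. Superscripts on states denote marginals.

The fidelity is $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The angle $\angle(\rho,\sigma)=\arccos\mathrm F(\rho,\sigma)$ is a metric that does not increase under channels. Let $\theta(u)=\arcsin\sqrt u$. For $0\le T\le I$ and $u,v\in[0,1]$,
$$|\theta(\operatorname{Tr}T\rho)-\theta(\operatorname{Tr}T\sigma)|\le\angle(\rho,\sigma),\qquad|\theta(u)-\theta(v)|\le\tfrac\pi2\sqrt{|u-v|}.\tag{2.1}$$
We have $f(s)=\sin^2\big(\max\{\theta(s)-\theta(1/k),0\}\big)$, so $f$ is 1-Lipschitz as a function of $\theta(s)$. Expanding the square in its definition shows that $f$ is convex in $s$.

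We use the following standard properties of entanglement measures [19].

- Each of the four measures $E$ in Theorem 1.1(2) is an LOCC monotone, dominates $E_{\rm D}$, and satisfies $E(\omega\otimes\Phi_{2^q})\le E(\omega)+q$.
- The hashing inequality gives $E_{\rm D}(\xi)\ge\mathrm S(\xi^B)-\mathrm S(\xi^{AB})$.
- Squashed entanglement is monogamous [20]: $E_{\rm sq}(A:B_1\cdots B_N)\ge\sum_iE_{\rm sq}(A:B_i)$.

A state is *undistillable* if $E_{\rm D}=0$. This property is preserved by LOCC. Up to normalization it is also preserved by local completely positive maps, since these can be implemented with positive probability.

**Proposition 2.1** (Reduction criterion [21]). *If $\nu^{AB}$ is undistillable, then $\nu\le\nu^A\otimes I$ and $\nu\le I\otimes\nu^B$.*

**Proposition 2.2** (Substate Theorem [22]). *For states $\sigma,\rho$ with $\mathrm S(\sigma\|\rho)<\infty$ and $\eta\in(0,1/2]$, there is a state $\hat\sigma$ with $\mathrm F(\hat\sigma,\sigma)\ge1-\eta$ and $\hat\sigma\le2^{1+(\mathrm S(\sigma\|\rho)+1)/\eta}\rho$.*

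The next proposition collects two consequences of known distillation protocols. It is proved in the appendix.

**Proposition 2.3.**

1. *Suppose $\xi^{AB}$ is supported in the range of a projection $\Pi$ with $\operatorname{Tr}_B\Pi\le\kappa I$. For every $d$ there is an LOCC channel $\Lambda$, with one message from Bob to Alice, such that $\mathrm F(\Lambda(\xi),\Phi_d)\ge1-\frac12\sqrt{d\kappa}$.*
2. *If $\xi$ is a state on $\mathbb C^d\otimes\mathbb C^d$ with $d=2^a$ for an integer $a\ge1$, then $E_{\rm D}(\xi)\ge a\operatorname{Tr}(\Phi_d\,\xi)-\log a-4$.*

### 2.2 Quantum communication protocols

Alice and Bob start with a state $\omega$ that is independent of the input. They alternate local operations and messages for finitely many rounds, with message lengths fixed in advance. Bob's output register is $B$. By teleportation, a $(c,q)$-protocol with state $\omega$ becomes a $(c+2q,0)$-protocol with state $\omega\otimes\Phi_{2^q}$.

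The next lemma bounds the dependence on $x$ of everything outside Alice's laboratory.

**Lemma 2.4.** *Consider a $(c,0)$-protocol with shared state $\omega$, uniform input $x\in[n]$, and outputs $\tilde\rho_x$. There are registers $A,C$ and states $\sigma_x,\sigma$ on $BC$ such that*
$$\sigma_x^B=\tilde\rho_x,\qquad\sigma_x\le2^c\sigma.$$
*Moreover, for every $\eta\in[0,1]$, the state $(1-\eta)\mathbb E_x\sigma_x+\eta\sigma$ has a purification $\psi^{ABC}$ whose marginal $\psi^{AB}$ can be prepared from $\omega$ by LOCC.*

**Proof.** Give a purification of $\omega$ to a third party, Eve, and dilate all local operations to isometries. To send a classical message, a party keeps the original and copies it, in the standard basis, to the recipient and to Eve. Let $C$ consist of all final registers of Bob and Eve other than $B$. Let $\sigma_x$ be the final state of $BC$ on input $x$. Let $\sigma$ be this state when Alice is replaced by a dummy who sends uniformly random bits.

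Suppose that at some point the states of Bob and Eve in the real and dummy runs satisfy $\alpha_x\le2^j\alpha$. This holds initially with $j=0$. A step by Bob applies the same channel to both states. If Alice sends $i$ bits, the real state becomes $\sum_u\alpha_{x,u}\otimes|uu\rangle\langle uu|$, where $\alpha_{x,u}\ge0$ and $\sum_u\alpha_{x,u}=\alpha_x$. The dummy state becomes $2^{-i}\alpha\otimes\sum_u|uu\rangle\langle uu|$. So the inequality persists with $j+i$ in place of $j$, and at the end $\sigma_x\le2^c\sigma$.

Now let Alice prepare a control register in the state $\sqrt{(1-\eta)/n}\sum_x|x\rangle+\sqrt\eta\,|\bot\rangle$. She runs the real protocol on $x$ and the dummy protocol on $\bot$. Let $A$ contain all her registers. The final pure state has the required marginal on $BC$. Once Eve is traced out, all messages are classical, so $\psi^{AB}$ is prepared by LOCC. ∎

### 2.3 Regular ensembles

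**Definition 2.5.** A finite list $(P_x)$ of projections of rank $r$, with the uniform distribution, is *$\ell$-regular* if
$$\mathbb E_x|g(P_x)|^2\le2\,\mathbb E|g(\mathbf P)|^2$$
for every polynomial $g$ of degree at most $\ell$ in the matrix entries. Here $\mathbf P$ is a Haar-random projection of rank $r$.

**Proposition 2.6.** *A JRS ensemble built from independent Haar-random bases is $\ell$-regular with probability at least $1-\gamma$, provided $n\ge3km^{2\ell}\ln(m^{2\ell}/\gamma)$.*

The proof is in the appendix.

## 3 The main result

### 3.1 Two useful lemmas

The first lemma gives moment bounds that do not depend on the dimension. For a state $\tau$, define the seminorm $\|y\|_{p,\tau}=\|\tau^{1/2p}y\,\tau^{1/2p}\|_p$. The *flattenings* of an array of operators $(y_{i_1\dots i_h})$ are the operators
$$\sum_{i_1,\dots,i_h}|i_1\dots i_a\rangle\langle i_{a+1}\dots i_h|\otimes y_{i_1\dots i_h},\qquad0\le a\le h.$$

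**Lemma 3.1.** *Let $\tau$ be a state and $p\ge2$ an even integer.*

1. *If $0\le M_x\le KI$ and $\mathbb E_xM_x\le I$, then for Hermitian operators $y_x$,*
$$\big|\mathbb E_x\operatorname{Tr}(M_x\tau^{1/2}y_x\tau^{1/2})\big|\le K^{1/p}\big(\mathbb E_x\|y_x\|_{p,\tau}^p\big)^{1/p}.$$
2. *Let $(y_{i_1\dots i_h})$ be a symmetric array of Hermitian operators that vanishes when two indices coincide. Suppose its flattenings have norm at most $\beta$. Let $y(g)=\sum g_{i_1}\cdots g_{i_h}y_{i_1\dots i_h}$, where the $g_i$ are independent standard Gaussians. Then*
$$\mathbb E\|y(g)\|_{p,\tau}^p\le\|\mathbb E\,y(g)^p\|\le(hp-1)!!\,\beta^p.$$

**Proof.** The Araki–Lieb–Thirring inequality [23] states that $\|y\|_{u,\tau}^u\le\operatorname{Tr}(\tau y^u)$ for $y\ge0$ and $u\ge1$. Let $p'$ be conjugate to $p$. Then
$$\mathbb E_x\|M_x\|_{p',\tau}^{p'}\le K^{p'-1}\,\mathbb E_x\operatorname{Tr}(\tau M_x)\le K^{p'-1}.$$
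By Hölder's inequality for Schatten norms, the trace in part 1 is at most $\|M_x\|_{p',\tau}\|y_x\|_{p,\tau}$ in absolute value. Hölder's inequality for the expectation now gives part 1.

If $-Z'\le Z\le Z'$, then $\|Z\|_p\le\|Z'\|_p$, as we see by comparing diagonal entries in an eigenbasis of $Z$. Hence $\|y\|_{p,\tau}^p\le\|\,|y|\,\|_{p,\tau}^p\le\operatorname{Tr}(\tau y^p)$ for Hermitian $y$. This gives the first inequality in part 2.

Wick's formula writes $\mathbb E\,y(g)^p$ as a sum over the $(hp-1)!!$ pairings of the index positions. A pairing that joins two positions of the same factor contributes zero. For any other pairing, attach an index register to each pair, and read the $p$ factors from right to left. Each factor consumes the registers it shares with factors to its right, and creates those it shares with factors to its left. It thus acts as a flattening tensored with an identity. The contribution of the pairing is the product of these $p$ operators, and has norm at most $\beta^p$. ∎

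The second lemma is our operator level-one inequality. In the application, $(M_x)$ is a measurement by which Alice guesses a subspace containing Bob's state. The bound $K$ reflects the limit on her communication.

**Lemma 3.2.** *Let $(P_x)$ be $\ell$-regular. Let $M_x$ be operators on $A$ with $0\le M_x\le KI$ and $\mathbb E_xM_x\le I$. There is an operator $R$ on $AB$ such that*
$$\mathbb E_x\big[M_x\otimes(P_x-I/k)\big]=R+R^*,\qquad\operatorname{Tr}_B(RR^*)\le\kappa I,\qquad\kappa=\frac{32\,\ell K^{1/\ell}}m.$$

**Proof.** Let $(H_a)$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian $m\times m$ matrices. Put $\zeta_a(P)=\operatorname{Tr}(PH_a)$ and $W_a=\mathbb E_x\,\zeta_a(P_x)M_x$. The operator on the left equals $\sum_aW_a\otimes H_a$. It suffices to write $W_a=R_a+R_a^*$ with $\sum_aR_aR_a^*\le\kappa I$, for then $R=\sum_aR_a\otimes H_a$ has the required properties.

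*Duality.* The tuples $(R_a+R_a^*)$ with $\sum_aR_aR_a^*\le\kappa I$ form a compact convex set. The operator norm of a row is dual to the trace norm of a column. So the support function of this set at a Hermitian tuple $(Y_a)$ is $2\sqrt\kappa\operatorname{Tr}S$, where $S=(\sum_aY_a^2)^{1/2}$. By continuity and scaling, it suffices to prove
$$\sum_a\operatorname{Tr}(W_aY_a)\le\sqrt\kappa\tag{3.1}$$
whenever $S$ is invertible and $\operatorname{Tr}S=1/2$.

*Choice of a state.* Let
$$\tau=S+\sum_aY_aS^{-1}Y_a,\qquad y_a=\tau^{-1/2}Y_a\tau^{-1/2}.$$
Then $\operatorname{Tr}\tau=2\operatorname{Tr}S=1$. Since $\tau^{-1}\le S^{-1}$, we have $\sum_aY_a\tau^{-1}Y_a\le\tau$, that is, $\sum_ay_a^2\le I$. Write $y(v)=\sum_av_ay_a$ and take $p=2\ell$.

The quantity $\|y(\zeta(P))\|_{p,\tau}^p$ is the squared Frobenius norm of the $\ell$-th power of a matrix linear in $P$. It is therefore a sum of terms to which Definition 2.5 applies. Together with Lemma 3.1(1), this gives
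$$\sum_a\operatorname{Tr}(W_aY_a)=\mathbb E_x\operatorname{Tr}\big(M_x\tau^{1/2}y(\zeta(P_x))\tau^{1/2}\big)\le K^{1/p}\Big(2\,\mathbb E\|y(\zeta(\mathbf P))\|_{p,\tau}^p\Big)^{1/p}.\tag{3.2}$$

*Comparison with a Gaussian matrix.* Let $G=\sum_ag_aH_a$. Its distribution is unitarily invariant, so we may take $\mathbf P$ to be the projection onto its top $r$ eigenvectors. By invariance and tracelessness, $\mathbb E[G\mid\mathbf P]=\alpha(\mathbf P-I/k)$ for a constant $\alpha$. Equivalently, $\mathbb E[g\mid\mathbf P]=\alpha\,\zeta(\mathbf P)$.

We claim that $\alpha\ge\sqrt m/4$. Let $Q$ project onto the positive eigenspace of $G$. The operator $O=\frac1k\big(I+Q-\frac{\operatorname{Tr}Q}mI\big)$ satisfies $0\le O\le I$ and $\operatorname{Tr}O=r$. Hence
$$\operatorname{Tr}(G\mathbf P)\ge\operatorname{Tr}(GO)=\|G\|_1/2k.$$
We have $\mathbb EG^2=vI$ with $v=m-1/m\ge3m/4$, and $\|\mathbb EG^4\|\le3v^2$ by Lemma 3.1(2). By Hölder's inequality,
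$$\mathbb E\|G\|_1\ge\frac{(\mathbb E\operatorname{Tr}G^2)^{3/2}}{(\mathbb E\operatorname{Tr}G^4)^{1/2}}\ge m\sqrt{v/3}\ge\frac{m^{3/2}}2.$$
So $\alpha r(1-1/k)=\mathbb E\operatorname{Tr}(G\mathbf P)\ge r\sqrt m/4$, which proves the claim.

By Jensen's inequality and Lemma 3.1(2) with $h=\beta=1$,
$$\mathbb E\|y(\zeta(\mathbf P))\|_{p,\tau}^p\le\alpha^{-p}\,\mathbb E\|y(g)\|_{p,\tau}^p\le\alpha^{-p}(p-1)!!.$$
Since $2(p-1)!!\le p^{p/2}$, the right side of (3.2) is at most $K^{1/2\ell}\sqrt{2\ell}\cdot4/\sqrt m=\sqrt\kappa$. This proves (3.1). ∎

### 3.2 The ensemble and the entanglement it certifies

Lemma 3.2 splits the space of $AB$ into two parts. Where $RR^*$ is small, Alice's guess is no better than chance. Where $RR^*$ is large, every state is highly distillable. A good score forces weight onto the second part.

**Theorem 3.3.** *Let $(P_x)$ be $\ell$-regular, and let $\psi^{ABC}$ be a pure state. Suppose that operators $\sigma'_x\ge0$ on $BC$ satisfy*
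$$\mathbb E_x\sigma'_x\le\psi^{BC},\qquad\sigma'_x\le K\psi^{BC}.$$
*Put $s'=\mathbb E_x\operatorname{Tr}(P_x\sigma'_x)$. Let $\eta\in(0,1)$, and let $d$ be a positive integer with $d\le\eta^4m/(32\ell K^{1/\ell})$. There is an LOCC channel $\Lambda$, with one message from Bob to Alice, such that*
$$\operatorname{Tr}\big(\Phi_d\,\Lambda(\psi^{AB})\big)\ge f(s')-4\sqrt\eta.$$

**Proof.** Write $\rho=\psi^{BC}$. Identify the supports of $\psi^A$ and $\rho$ through the Schmidt decomposition, and let $M_x$ be the transpose of $\rho^{-1/2}\sigma'_x\rho^{-1/2}$. Then
$$0\le M_x\le KI,\qquad\mathbb E_xM_x\le I,\qquad\operatorname{Tr}_A(M_x\psi)=\sigma'_x.\tag{3.3}$$
Let $T=\mathbb E_x[M_x\otimes P_x]$. We have $0\le T\le I$ and $\langle\psi|T|\psi\rangle=s'$. With $R$ and $\kappa$ from Lemma 3.2, we also have $T\le I/k+R+R^*$.

Let $\Pi$ project onto the eigenvectors of $RR^*$ with eigenvalue greater than $\eta^2$. Then $\Pi\le RR^*/\eta^2$, so
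$$\operatorname{Tr}_B\Pi\le(\kappa/\eta^2)I.\tag{3.4}$$
Write $|\psi\rangle=\cos\phi\,|\psi_0\rangle+\sin\phi\,|\psi_1\rangle$, where $\phi\in[0,\pi/2]$ and $\psi_0,\psi_1$ are unit vectors in the kernel and range of $\Pi\otimes I$. Since $\|R^*|\psi_0\rangle\|\le\eta$, we get $\langle\psi_0|T|\psi_0\rangle\le1/k+2\eta$. By (2.1),
$$\phi=\angle(\psi,\psi_0)\ge\theta(s')-\theta(1/k)-\tfrac\pi2\sqrt{2\eta}.\tag{3.5}$$
The lower bound on $\phi$ also holds trivially if $\phi=\pi/2$. If $\phi=0$, it gives $f(s')\le4\sqrt\eta$, and there is nothing to prove.

Otherwise, apply Proposition 2.3(1) to $\psi_1^{AB}$. By (3.4) and $d\kappa/\eta^2\le\eta^2$, there is a channel $\Lambda$ with $\mathrm F(\Lambda(\psi_1^{AB}),\Phi_d)\ge1-\eta/2$. The corresponding angle is at most $\frac\pi2\sqrt\eta$. By the triangle inequality and (3.5),
$$\angle\big(\Lambda(\psi^{AB}),\Phi_d\big)\le\tfrac\pi2-\phi+\tfrac\pi2\sqrt\eta\le\tfrac\pi2-\big(\theta(s')-\theta(1/k)\big)+4\sqrt\eta.$$
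The claim follows, as $\cos^2$ is 1-Lipschitz and decreasing on $[0,\pi/2]$. ∎

### 3.3 Application to entanglement cost

**Proof of Theorem 1.1.** Suppose first that the ensemble is $\ell$-regular. Teleport the qubits and apply Lemma 2.4 with a parameter $\eta\in(0,1)$. The operators $\sigma'_x=(1-\eta)\sigma_x$ satisfy the hypotheses of Theorem 3.3 with $K=2^{c+2q}/\eta$ and $s'=(1-\eta)s$. The state $\psi^{AB}$ can be prepared from $\omega\otimes\Phi_{2^q}$ by LOCC.

For part 1, take $\eta=(\delta/6)^2$. The assumption on $d$ reads $d\le\eta^52^L/32$, which implies the condition in Theorem 3.3. By (2.1), the resulting overlap with $\Phi_d$ is at least
$$f(s)-(4+\pi/2)\sqrt\eta\ \ge\ f(s)-0.95\,\delta.$$

For part 2, take $\delta=1/L$ and let $d$ be the largest admissible power of two, so that $\log d\ge L-O(\log L)$. Proposition 2.3(2) gives the bound on $E_{\rm D}$. (If no $d\ge2$ is admissible, the bound is trivial.) The other measures are covered by the properties listed in Section 2.1.

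For part 3, take $\eta=1/2$ and $M_x$ as in (3.3). Lemma 3.2 applies with $\kappa\le64\cdot2^{-L}$. The state $\psi^{AB}$ is undistillable, so Proposition 2.1 gives
$$\operatorname{Tr}(\psi^{AB}RR^*)\le\operatorname{Tr}\big(\psi^A\operatorname{Tr}_B(RR^*)\big)\le\kappa.$$
Hence $\frac12(s-1/k)=\langle\psi|(R+R^*)|\psi\rangle\le2\sqrt\kappa\le16\cdot2^{-L/2}$.

Finally, consider a protocol for the Haar ensemble. By Proposition 2.6 and the law of large numbers, there are $\ell$-regular ensembles on which its score is arbitrarily close to $s$. All three parts follow, using the slack of $0.05\,\delta$ in part 1. ∎

The matching protocol applies random-unitary remote state preparation [24] on the symmetric subspace. In effect Alice serves $t$ receivers at once, and each of them is only weakly entangled with her.

**Proof of Theorem 1.2.** Let $\Sigma_t$ project onto the symmetric subspace of $(\mathbb C^m)^{\otimes t}$, which has dimension $D_t=\binom{m+t-1}t$. Take the maximally entangled state between the symmetric subspaces of $A=A_1\cdots A_t$ and $B_1\cdots B_t$. Let $\omega_t$ be its marginal on $AB_1$. Explicitly,
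$$\omega_t=\frac m{D_t}\,\Sigma_t\big(\Phi_m^{A_1B_1}\otimes I\big)\Sigma_t,$$
where $\Sigma_t$ acts on $A$.

*Part 1.* Let $c=\lceil t\log k+2\log(2/\epsilon)\rceil$ and $J=2^c$. Choose independent Haar-random unitaries $U_1,\dots,U_J$ on $\mathbb C^m$. Given the input $P$, let $Q_j=\Sigma_t(U_jPU_j^*)^{\otimes t}$. This is a projection of rank $D_t/K$, where
$$K=\prod_{i=0}^{t-1}\frac{m+i}{r+i}\le k^t.$$
The one-particle marginal of $Q_j/\operatorname{Tr}Q_j$ is $U_jPU_j^*/r$.

Put $Z=\frac KJ\sum_jQ_j$ and $\Delta=\operatorname{Tr}(Z-\Sigma_t)^2/D_t$. By Schur's lemma, $K\,\mathbb EQ_j=\Sigma_t$, so independence gives $\mathbb E\Delta\le K/J$. We have $\operatorname{Tr}Z=D_t$, and $\sqrt u\ge1+\frac12(u-1)-\frac12(u-1)^2$ for $u\ge0$. Therefore
$$\mathrm F(Z/D_t,\Sigma_t/D_t)\ge1-\Delta/2.$$

Alice's register purifies $\Sigma_t/D_t$ on $B_1\cdots B_t$. By Uhlmann's theorem, an isometry on her side brings the global state within $2\sqrt\Delta$, in trace norm, of $J^{-1/2}\sum_j|j\rangle|\chi_j\rangle$, where $\chi_j$ purifies $Q_j/\operatorname{Tr}Q_j$. She measures $j$ and sends it. Bob applies $U_j^*$ to $B_1$. The expected error is at most $2\sqrt{K/J}\le\epsilon$, so some fixed choice of the unitaries achieves this on average over the ensemble.

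*Part 2.* We use a standard identity for the symmetric subspace (see [25]). If $X$ swaps $A_1$ and $B_1$, then $(t+1)\Sigma_{t+1}=\Sigma_t\otimes I+t\,\Sigma_tX\Sigma_t$. Transpose $B_1$, and use $(t+1)D_{t+1}=(m+t)D_t$ and $\int|v\rangle\langle v|^{\otimes(t+1)}dv=\Sigma_{t+1}/D_{t+1}$. We obtain
$$\int|v\rangle\langle v|^{\otimes t}\otimes|\bar v\rangle\langle\bar v|\,dv=\frac{\Sigma_t\otimes I/D_t+t\,\omega_t}{m+t}.$$
So $\omega_t$ is at most $1+m/t$ times a separable state. This bounds the relative entropy of entanglement. It also bounds the overlap, because LOCC preserves separability and separable states have overlap at most $1/d$ with $\Phi_d$.

*Part 3.* The marginal on $AB_2$ also equals $\omega_t$. Any message from Alice can be copied to a holder of the registers $B_2$, who can then act as Bob does. Alice's output cannot be close to maximally entangled with both of their outputs. ∎

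**Proof of Theorem 1.3.** We may assume $b\le m$. Teleport the qubits and apply Lemma 2.4 with no weight on the dummy. This gives a pure state $\psi$ on $A$ and $O=B_1\cdots B_NC$. Let $\rho=\psi^O$, and let $X_1,\dots,X_N$ be the labels. By their independence and the operator inequality in that lemma,
$$\sum_i\mathrm I(X_i:O)\le\mathrm I(X_1\cdots X_N:O)\le N(b-2).$$

Set $\eta=1/\log^2m$. All but an $\eta$ fraction of the indices $i$ satisfy $\mathrm I(X_i:O)\le(b-2)/\eta$. Fix such an $i$. Let $s_i$ be its score, and let $\sigma_x$ now denote the state of $O$ given $X_i=x$. All but an $\eta$ fraction of the labels $x$ satisfy $\mathrm S(\sigma_x\|\rho)\le(b-2)/\eta^2$. For these labels take $\hat\sigma_x$ from Proposition 2.2, and for the others take $\hat\sigma_x=\rho$. Then
$$\hat\sigma_x\le2^{b/\eta^3}\rho,\qquad\mathbb E_x\mathrm F(\hat\sigma_x,\sigma_x)\ge1-2\eta.$$

Put $\sigma'_x=(1-\eta)\hat\sigma_x$ and $\hat\rho=\mathbb E_x\sigma'_x+\eta\rho$. By joint concavity, $\mathrm F(\hat\rho,\rho)\ge1-2\eta$. After enlarging $A$, the state $\hat\rho$ thus has a purification $\hat\psi$ with $\angle(\hat\psi,\psi)=O(\sqrt\eta)$. Apply (2.1) to the classical-quantum states defined by $(\sigma_x)$ and $(\hat\sigma_x)$. It shows that the score $s'$ of $(\sigma'_x)$ on $B_i$ satisfies $|\theta(s')-\theta(s_i)|=O(\sqrt\eta)$.

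Now apply Theorem 3.3 to $\hat\psi$, with output register $B_i$, $K=2^{b/\eta^3}/\eta$, and regularity parameter $\ell_0=\lceil b/\eta^3\rceil\le\ell$. Since $K^{1/\ell_0}\le2/\eta$, we may take $d$ to be a power of two with $\log d\ge\log(m/b)-O(\log\log m)$. (If no $d\ge2$ is admissible, the claimed bound is trivial.) The same channel, applied to $\psi^{AB_i}$, achieves overlap $f(s_i)-O(1/\log m)$. By Proposition 2.3(2),
$$E_{\rm sq}(\psi^{AB_i})\ge E_{\rm D}(\psi^{AB_i})\ge f(s_i)\log(m/b)-O(\log\log m).$$
Monogamy and LOCC monotonicity give $\sum_iE_{\rm sq}(\psi^{AB_i})\le E_{\rm sq}(\omega)+Nq$. The discarded indices cost at most $\eta N\log m\le N$. Convexity of $f$ now yields the first claim.

For the lower bound on the rate, fix a value of the shared randomness whose score is at least the average. We may assume $q\le\log m$, so $b\le3\log m$. The first claim applies with $c=0$, trivial $\omega$, and $s\to1$.

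For the upper bound, let the parties share independent uniformly random unit vectors $v_1,\dots,v_N$. Alice prepares $\bigotimes_iP_{x_i}v_i/\|P_{x_i}v_i\|$, whose average over the $v_i$ is $\bigotimes_i\rho_{x_i}$. The $i$-th factor has expected squared overlap $1/k$ with $v_i$.

Fix $\gamma>0$. Consider the span of the product vectors in which at most $(1-1/k+\gamma)N$ factors are orthogonal to the corresponding $v_i$, and the other factors equal $v_i$. Its dimension is at most $2^Nm^{(1-1/k+\gamma)N}$. By the law of large numbers, the expected weight of Alice's state in this subspace tends to 1. She projects onto it and sends the result. As $\gamma\to0$, the rate tends to $(1-1/k)\log m+1$, with vanishing block error. ∎

### 3.4 Application to Boolean functions

When the parties compute a function, Bob's measurement acts on a space of unknown dimension, and Lemma 3.2 no longer applies. Instead, we use undistillability to bound all the flattenings in Lemma 3.1 at once. This gives an inequality of the same form as the classical level-$h$ inequality. We write $z_S=\prod_{i\in S}z_i$.

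**Proposition 3.4.** *Let $\omega\le\lambda\nu$, where $\omega,\nu$ are states on $AB$ and $\nu$ is undistillable. For each $z\in\{\pm1\}^n$, let $(E_{u|z})_u$ be a measurement on $A$ with $2^c$ outcomes. Let $V_{u,S}$ be Hermitian operators on $B$ with $\sum_{|S|=h}V_{u,S}^2\le I$ for every $u$. Then for uniform $z$ and every even $p\ge2$,*
$$\Big|\sum_u\sum_{|S|=h}\mathbb E_z\,z_S\operatorname{Tr}\big(\omega\,(E_{u|z}\otimes V_{u,S})\big)\Big|\le4\sqrt\lambda\;2^{c/p}\,(5p)^{h/2}.$$

**Proof.** Fix $u$, and let
$$\bar E=\mathbb E_zE_{u|z}+2^{-c}I,\qquad M_z=\bar E^{-1/2}E_{u|z}\bar E^{-1/2},\qquad\tau_u=\bar E^{1/2}(\omega^A+\nu^A)\bar E^{1/2}.$$
Then $0\le M_z\le2^cI$ and $\mathbb E_zM_z\le I$. Also $\sum_u\operatorname{Tr}\tau_u=4$.

Put $\Gamma=\tau_u^{-1/2}\bar E^{1/2}$, with the inverse taken on the support. For $\mu\in\{\omega,\nu\}$, define
$$\Psi_\mu(V)=\big[\Gamma\operatorname{Tr}_B\big(\mu\,(I\otimes V)\big)\Gamma^*\big]^{\mathsf T}.$$
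The maps $\Psi_\omega$, $\Psi_\nu$ and $\lambda\Psi_\nu-\Psi_\omega$ are completely positive, and $\Psi_\mu(I)\le I$. We apply them blockwise to block matrices.

Let $Z=\sum_{ij}|i\rangle\langle j|\otimes Z_{ij}$ be positive semidefinite. The map $\beta\mapsto\sum_{ij}\operatorname{Tr}(\beta Z_{ij})|j\rangle\langle i|$ is then completely positive. The full transpose of $\Psi_\nu(Z)$ arises from $\nu$ by applying this map on $B$ and conjugating by $\Gamma$ on $A$. It is therefore a multiple of an undistillable state. By Proposition 2.1,
$$\Psi_\nu(Z)\le I\otimes\Psi_\nu\Big(\sum_iZ_{ii}\Big).\tag{3.6}$$

Form the symmetric array with entries $V_{u,\{i_1,\dots,i_h\}}/h!$ at distinct indices, and zero elsewhere. The squares of its entries sum to at most $I/h!$. If $X$ is any of its flattenings, the Kadison–Schwarz inequality and (3.6) give
$$\Psi_\omega(X)^*\Psi_\omega(X)\le\Psi_\omega(X^*X)\le\lambda\Psi_\nu(X^*X)\le\frac\lambda{h!}I.$$

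Let $y(z)=\sum_Sz_S\Psi_\omega(V_{u,S})$. Taking $z=\operatorname{sign}(g)$, we have $y(z)=(\pi/2)^{h/2}\,\mathbb E[y(g)\mid z]$. By Jensen's inequality and Lemma 3.1(2), every state $\tau$ satisfies
$$\big(\mathbb E_z\|y(z)\|_{p,\tau}^p\big)^{1/p}\le\Big(\frac{\pi hp}2\Big)^{h/2}\sqrt{\frac\lambda{h!}}\le\sqrt\lambda\,(5p)^{h/2}.$$
The same bound holds for $y(z)^{\mathsf T}$, since $\|y^{\mathsf T}\|_{p,\tau}=\|y\|_{p,\tau^{\mathsf T}}$.

The term for $u$ in the statement equals $\mathbb E_z\operatorname{Tr}\big(M_z\tau_u^{1/2}y(z)^{\mathsf T}\tau_u^{1/2}\big)$. Apply Lemma 3.1(1) with the state $\tau_u/\operatorname{Tr}\tau_u$, and sum over $u$. ∎

The remaining argument follows the Fourier expansion in [7].

**Proof of Theorem 1.4.** Choose $z$, $\mathcal M$ and the sign uniformly. Let $(E_{u|z})$ be Alice's measurement. Let $O_{u,\mathcal M}(w)$ be the Hermitian contraction that gives Bob's expected output on message $u$. The probability of a correct answer minus that of a wrong answer is
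$$\mathrm{bias}=\sum_u\mathbb E_z\operatorname{Tr}\big(\omega\,(E_{u|z}\otimes V_u(z))\big),\qquad V_u(z)=\tfrac12\,\mathbb E_{\mathcal M}\big[O_{u,\mathcal M}(z_{\mathcal M})-O_{u,\mathcal M}(-z_{\mathcal M})\big].$$

Expand $O_{u,\mathcal M}(w)=\sum_{T\subseteq\mathcal M}w_T\,\hat O_{u,\mathcal M}(T)$. Parseval's identity gives $\sum_T\hat O_{u,\mathcal M}(T)^2\le I$. We have $V_u(z)=\sum_Sz_SV_{u,S}$, where only sets of size $2j$ with $j$ odd occur. For these sets,
$$V_{u,S}=\mathbb E_{\mathcal M}\big[\mathbf 1\{S\text{ is the union of some }T\subseteq\mathcal M\}\,\hat O_{u,\mathcal M}(T)\big].$$
The event in the indicator has probability
$$\pi_j=\binom{n/128}j\Big/\binom n{2j}\le\binom{n/128}j\Big/\binom{n/2}j^2\le\Big(\frac j{32n}\Big)^j.$$
By operator convexity of the square, $\sum_{|S|=2j}V_{u,S}^2\le\pi_jI$.

Apply Proposition 3.4 at each level $h=2j$, with $p=2\lceil c/j\rceil$. Since $2^{c/p}\le2^{j/2}$ and $p\le2(c+j)/j$,
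$$\mathrm{bias}\le4\sqrt\lambda\sum_{j=1}^{n/128}\Big(\frac{5(c+\sqrt j)}{2\sqrt n}\Big)^j.$$
If $c>\sqrt n/10$, part 1 holds because $\lambda\ge1$. Otherwise each base in the sum is at most $1/2$, so $\mathrm{bias}=O(c\sqrt{\lambda/n})$. This proves part 1, for any constant error below $1/2$.

For part 2, we may assume that $\mathrm S(\omega\|\nu)$ is finite. Proposition 2.2 with $\eta=1/288$ gives a state $\hat\omega\le2^{O(\mathrm S(\omega\|\nu)+1)}\nu$ with $\frac12\|\hat\omega-\omega\|_1\le1/12$. With $\hat\omega$ as its shared state, the protocol has error at most $5/12$. The argument above then gives $2^{O(\mathrm S(\omega\|\nu)+1)}=\Omega(n/c^2)$. ∎

## 4 Concluding remarks

Efficient compression of generic flat states requires entanglement that can be turned back into EPR pairs. For mixed resources and fixed $k$, doubling the classical message saves one ebit, up to an additive constant overall. Recovering the entanglement can require a message from the receiver.

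Several questions remain. Our bound loses only $\log c$ when the ensemble has $m^{\Theta(c)}$ states. For ensembles of polynomial size it loses a small constant fraction of $c$, and we do not know whether this is necessary. When $k$ grows, Theorems 1.1 and 1.2 differ by an additive $\log\log k$. Theorem 1.3 is proved for squashed entanglement, and we leave open whether the same bound holds for distillable entanglement.

Finally, Theorem 1.4 concerns one function in the one-way model. It would be interesting to know whether undistillable states give a superpolynomial saving over shared randomness for any Boolean function.

## A Proofs of some claims

**Proof of Proposition 2.3.** *Part 1.* Let $\xi^{ABC}$ be a purification. For every state $\sigma^A$, the Cauchy–Schwarz inequality gives
$$\mathrm F(\xi^{AB},\sigma\otimes I)^2\le\operatorname{Tr}\big(\Pi(\sigma\otimes I)\big)\le\kappa.$$
Thus $H_{\max}(B|A)\le\log\kappa$. By duality of min- and max-entropy [26], $H_{\min}(B|C)\ge-\log\kappa$.

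Enlarge $B$ so that $B=JB'$ with $|B'|=d$, and let $\mathcal T$ dephase $J$. The decoupling theorem [27] states that for a channel $\mathcal T$ with normalized Choi state $\chi$,
$$\mathbb E_U\big\|\mathcal T(U\xi^{BC}U^*)-\chi^{\rm out}\otimes\xi^C\big\|_1\le2^{-\frac12H_{\min}(B|C)_\xi-\frac12H_{\min}({\rm in}|{\rm out})_\chi},$$
where $U$ is Haar-random on $B$. Here $\chi^{\rm out}=I/|B|$ and $\chi\le d\,I\otimes\chi^{\rm out}$. So for some $U$ the norm is at most $\sqrt{d\kappa}$.

Bob applies this $U$, measures $J$, and sends the outcome. The register $A$ and Alice's copy of $J$ purify the dephased state of $JB'C$. That state has fidelity at least $1-\frac12\sqrt{d\kappa}$ with a product state in which $B'$ is maximally mixed. By Uhlmann's theorem, an isometry on Alice's side produces $\Phi_d$ with at least this fidelity.

*Part 2.* Twirl $\xi$ to the form $w\Phi_d+(1-w)I/d^2$. If $w<0$ the claim is trivial. Otherwise $w\ge\operatorname{Tr}(\Phi_d\,\xi)-1/d^2$.

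Each party measures $j=\lceil\log a\rceil$ qubits in the standard basis, and they keep the remaining qubits if the outcomes agree. The unnormalized result has weight $w$ on $\Phi_{2^{a-j}}$ and weight $u=2^{-j}(1-w)\le1/a$ on the maximally mixed state. By the hashing inequality, the yield per copy of $\xi$ is at least
$$(w+u)(a-j)-2u(a-j)-1\ \ge\ wa-j-2\ \ge\ a\operatorname{Tr}(\Phi_d\,\xi)-\log a-4.\qquad∎$$

**Proof of Proposition 2.6.** Consider the polynomials of degree at most $\ell$ as functions on the projections of rank $r$. Since $\operatorname{Tr}P$ is constant, they can be made homogeneous. So they form a space of dimension $D\le m^{2\ell}$.

Let $v(P)\in\mathbb C^D$ list the values of a basis that is orthonormal for the Haar measure. Then $\mathbb E\,v(\mathbf P)v(\mathbf P)^*=I$. The function space is unitarily invariant, so $\|v(P)\|^2$ is constant, and hence equals $D$.

For each of the $n/k$ random bases, let $Z_i$ be the average of $v(P)v(P)^*$ over its $k$ blocks. The matrices $Z_i$ are independent, have mean $I$, and satisfy $0\le Z_i\le DI$. The ensemble is $\ell$-regular exactly when their average is at most $2I$. By the matrix Chernoff bound [28], this fails with probability at most
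$$D\,(\mathrm e/4)^{n/kD}\le m^{2\ell}\exp\Big(-\frac n{3km^{2\ell}}\Big)\le\gamma.\qquad∎$$
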